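# A Short Proof that Color-blind Pivot is a 3-Approximation for Chromatic Correlation Clustering

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In Chromatic Correlation Clustering (CCC), the vertices of an unweighted, edge-colored graph are to be split into colored clusters with as few disagreements as possible. Klodt et al. [KDD 2021] proved that `Pivot`, which forms its clusters without looking at colors, is a 3-approximation in expectation for CCC. Their proof uses a charging scheme with eight cases, followed by a separate estimate for each of three types of disagreement.

We give a short, self-contained proof of the same theorem that needs no charging scheme and treats all types of disagreement together. We sum one inequality over the connected triples of vertices, and the factor 3 comes from the symmetry of this sum. The proof also applies unchanged to the single-satisfy multi-label model of Klodt et al.

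## KEYWORDS

chromatic correlation clustering, Pivot, approximation, double counting

## 1 INTRODUCTION

Correlation Clustering (CC) [4] asks for a partition of a graph into parts that resemble disjoint cliques as closely as possible. An edge records that two objects are related, but not how. Chromatic Correlation Clustering (CCC), due to Bonchi et al. [5], adds this information in the form of edge colors. A good cluster then resembles a clique of a single color.

The classical algorithm for CC is `Pivot` [2], which repeatedly turns a random vertex and its remaining neighbors into a cluster. Its expected cost is at most three times the optimum. Klodt et al. [9] discovered that this guarantee survives the addition of colors, even if they are consulted only to label the finished clusters. This note gives a simpler proof of their theorem.

### 1.1 Problem Statement

The input is a finite simple graph $G=(V,E,col)$ with edge colors $col\colon E\to L$. A *clustering* $Sol$ partitions $V$ into clusters and gives each cluster a color from $L$. A pair $ab$ of distinct vertices is a *disagreement* of $Sol$ if it is

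- a non-edge within a cluster,
- an edge joining two clusters, or
- an edge within a cluster whose color is not $col(ab)$ (a *color disagreement*).

As in [9], we write $d(Sol)$ for the number of disagreements and $d^*(G)$ for its minimum over all clusterings. The set of neighbors of $p$, regardless of edge color, is $N(p)$.

### 1.2 Our Results

We reprove that `Pivot` has expected cost at most $3d^*(G)$ on every CCC instance (Theorem 2.1). Our contribution is the proof.

We keep the first step of Klodt et al., which is to fix an optimum and give each cluster the color that its pivot has in that optimum. They go on to select, in eight cases, a disagreement of the optimum that pays for each disagreement of the algorithm. They then invert this assignment for each of the three types of disagreement, and compute the expected charge from intersections and differences of neighborhoods.

We replace both stages by one observation: *if the optimum is right about $pa$ and $pb$, and the pivot $p$ clusters $a$ or $b$, then the algorithm is wrong about $ab$ only if the optimum is.* We sum the resulting inequality over all connected triples $(p,a,b)$. Connectivity does not depend on which vertex is the pivot, so the three pairs $ab$, $pa$, $pb$ contribute equally. We never have to decide which of them pays, or compute the probability that it does.

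Klodt et al. extend their theorem to a multi-label model by a separate reduction. Our proof covers that model directly (Theorem 3.1).

### 1.3 Related Work

The closest work is that of Klodt et al. [9, Theorem 2.1], which contains the only earlier proof of the theorem that we know of.

For a single color, Ailon et al. [2] analyze `Pivot` through *bad triples*, that is, induced paths on three vertices. Every clustering has a disagreement in every bad triple, and implication (2) below is a chromatic counterpart of this fact. Bonchi et al. [5] also count non-monochromatic triangles, and obtain a degree-dependent ratio for another algorithm.

Analyzing one iteration at a time by summing over triples is a standard technique [2, 7]. It is used against a fixed optimal CC solution by, for example, Chakrabarty and Makarychev [6] and Lolck et al. [11]. We borrow this technique. What we add is the choice of the inequality and of the set of triples, which together remove the case analysis for colors.

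Other work on CCC studies algorithms that do look at colors. Anava et al. [3] obtained ratio 4 by LP rounding. Later LP-based ratios are 2.5 by Xiu et al. [12], 2.15 by Fan et al. [8], $2+\varepsilon$ by Abbasi et al. [1], and $18/11+\varepsilon$ in a preprint by Lee et al. [10]. These guarantees do not concern color-blind `Pivot`. Our proof relies on none of the results cited here.

## 2 RANDOMIZED 3-APPROXIMATION

Algorithm 1 is the algorithm analyzed in [9], written as a loop.

> **Algorithm 1:** `Pivot`
>
> Set $U\leftarrow V$. While $U\neq\emptyset$:
>
> 1. Choose a pivot $p\in U$ uniformly at random.
> 2. Form the cluster $K_p=\{p\}\cup(N(p)\cap U)$.
> 3. Give $K_p$ a color that is most frequent among the edges within it.
> 4. Set $U\leftarrow U\setminus K_p$.

**Theorem 2.1** (Klodt et al. [9])**.** *For every CCC instance $G$, the output $Sol$ of* `Pivot` *satisfies $\mathrm E[d(Sol)]\le 3d^*(G)$.*

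**Proof.** Fix an optimal clustering $Opt$ of $G$. Put $x_{ab}=x_{ba}=1$ if $ab$ is a disagreement of $Opt$, and $x_{ab}=0$ otherwise, including when $a=b$. Following [9], obtain $Sol'$ from $Sol$ by giving each cluster the color of the $Opt$-cluster that contains its pivot. Step 3 colors each cluster optimally, so $d(Sol)\le d(Sol')$.

Consider an iteration that starts with the set $U$, and let $p,a,b\in U$ with $a\ne b$. We say that $p$ *settles* $ab$ if $K_p$ contains $a$ or $b$. If such a $p$ is chosen, then $K_p\cap\{a,b\}$ and the color of $K_p$ in $Sol'$ determine whether $ab$ is a disagreement of $Sol'$. If it is one, we say that $p$ *spoils* $ab$. Let $A_p$ be the number of pairs that $p$ spoils, and let $B_p$ be the number of disagreements of $Opt$ that $p$ settles.

**Lemma 2.2.** *In every iteration, $\sum_{p\in U}A_p\le 3\sum_{p\in U}B_p$.*

**Proof.** Consider the following set of ordered triples, in which entries may repeat:

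$$T=\{(p,a,b)\in U^3 \mid \text{the induced subgraph } G[\{p,a,b\}] \text{ is connected}\}.$$

For $a\neq b$ we have

$$p \text{ spoils } ab\quad\Longrightarrow\quad (p,a,b)\in T\quad\Longrightarrow\quad p\text{ settles } ab. \tag{1}$$

The first implication holds because a spoiled pair lies within $K_p$ or is an edge leaving $K_p$, and each vertex of $K_p$ is equal or adjacent to $p$. The second holds because in a connected triple, $p$ is equal or adjacent to one of $a,b$. Next, we claim that

$$p\text{ spoils } ab\quad\Longrightarrow\quad x_{ab}+x_{pa}+x_{pb}\ge 1. \tag{2}$$

Let $Q$ be the $Opt$-cluster of $p$. A vertex $v\in U$ with $x_{pv}=0$ lies in $Q$ exactly when it is equal or adjacent to $p$, that is, exactly when it lies in $K_p$. So if $p$ spoils $ab$ and $x_{pa}=x_{pb}=0$, then $Q$ and $K_p$ have the same nonempty intersection with $\{a,b\}$. They also have the same color. Hence $ab$ is a disagreement of $Opt$ too, which proves (2).

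The set $T$ is invariant under permuting coordinates. Therefore

$$2\sum_{p\in U}A_p\;\le\sum_{(p,a,b)\in T}(x_{ab}+x_{pa}+x_{pb})\;=\;3\sum_{(p,a,b)\in T}x_{ab}\;\le\;3\cdot 2\sum_{p\in U}B_p .$$

The first inequality uses (2) and the first half of (1), and the last uses the second half of (1). The factors 2 account for the two orders of $a$ and $b$. □

The pivot is uniform in $U$. By the lemma, conditioned on any history, the expected number of pairs that an iteration spoils is at most three times the expected number of disagreements of $Opt$ that it settles. Each vertex pair is settled in exactly one iteration. Summing over the iterations $1,\dots,|V|$, where those after termination contribute zero, gives

$$\mathrm E[d(Sol)]\le \mathrm E[d(Sol')]\le 3\,d(Opt).\qquad\square$$

We add two remarks, neither of which is needed for the theorem.

First, the charging scheme of [9] also shows that color disagreements of $Opt$ are paid for only once. Our proof retains this. Let $z_{ab}$ indicate the disagreements of $Opt$ other than color disagreements. The proof of (2) needs only $z_{pa}=z_{pb}=0$, so (2) holds with the sum $x_{ab}+z_{pa}+z_{pb}$. The same summation then gives $\mathrm E[d(Sol)]\le d(Opt)+2\sum_{ab\in\binom V2}z_{ab}$.

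Second, the factor 3 is well known to be tight, already for one color. The complete graph on $n\ge3$ vertices minus one edge has optimum 1. `Pivot` pays $n-2$ if its first pivot is an end of the missing edge, and 1 otherwise. Its expected cost is thus $3-6/n$.

## 3 THE MULTI-LABEL MODEL

In *Single-Satisfy Multi-Chromatic Correlation Clustering* [9, Section 6], each edge carries a set of accepted colors, while each cluster still has one color. An edge within a cluster is a disagreement exactly when it does not accept the cluster's color. The other two types of disagreement are as before. In Step 3, `Pivot` chooses a color accepted by the largest number of edges within $K_p$.

**Theorem 3.1** (Klodt et al. [9, Theorem 6.2])**.** *In the single-satisfy model, the expected cost of* `Pivot` *is at most three times the optimum.*

**Proof.** The proof of Theorem 2.1 uses colors in only two ways. Step 3 must choose a best color for each cluster, and whether an edge within a cluster is a disagreement must depend only on the edge and the cluster's color. Both conditions hold here, so the proof applies word for word. □

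## 4 FURTHER WORK

Lemma 2.2 shows that every iteration has a pivot $p$ with $A_p\le 3B_p$. Both numbers depend on the unknown optimum, so the proof does not say how to find such a pivot. It would be useful to have computable substitutes for them that admit an equally short argument, since these would give a deterministic pivot rule with ratio 3.
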